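# One Threshold at a Time: A Short Derivation of the Order-Optimal Estimator for the Maximum

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the entries of a vector are sampled independently, a sample that misses some of them still bounds the maximum from below. Cohen and Kaplan (2011) used such bounds to define a Pareto optimal unbiased estimator of the maximum. Their main structural theorem expresses it as a linear combination of sorted values, with rational coefficients whose prefix sums are symmetric in the sampling probabilities.

We give a short proof of this theorem, for any number of entries and arbitrary positive probabilities. The estimator is the unique solution of its unbiasedness equations, and these equations respect thresholding. It is therefore the integral of its values on binary vectors. The proof requires no computation of coefficients.

We then find the coefficients in closed form. The formula shows that the estimator is nonnegative, is monotone, and dominates the Horvitz-Thompson estimator, as Cohen and Kaplan conjectured.

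## 1. INTRODUCTION

Suppose that a key has a value in each of $r$ instances, such as daily logs, and that each instance is sampled separately. Many queries sum, over keys, the largest of the $r$ values. For binary values this sum is the distinct count. Unbiased estimates for the sum are obtained by adding unbiased estimates for single keys.

The Horvitz-Thompson (HT) estimator [8] of the maximum is zero unless all $r$ values are sampled. Cohen and Kaplan [4] introduced an estimator $\widehat{\max}^{(L)}$ that also uses incomplete samples. It is defined by a recursion over a continuum of data vectors. Their structure theorem [4, Theorem 4.1] reduces it to $r$ coefficients that depend only on the sampling probabilities, listed in the order of the values.

The proof in [4] is an induction on the number of non-maximal entries. It compares two data vectors sample by sample and constructs a common sorting permutation for each sample. This yields an equation between prefix sums at permuted probability vectors, whose symmetry is carried through the induction. Ties need a separate argument.

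Our approach can be seen on two values, each sampled with probability $1/2$. When both are sampled, the estimate is $4/3$ for the data $(1,1)$ and $8/3$ for the data $(1,0)$. Cutting $(5,2)$ into horizontal layers gives $(5,2)=2(1,1)+3(1,0)$, and the estimate for $(5,2)$ is indeed $2\cdot\frac43+3\cdot\frac83$. We show that the estimator always adds over layers in this way.

**Contribution:** We prove the full structure theorem from the definition of the estimator. The prefix sums in the theorem turn out to be the estimates on binary vectors, which explains their symmetry. The only induction left is the recursion that defines the estimator.

A separate short calculation gives the prefix sums as series with nonnegative terms. It settles the conjecture in [4, Section 4.1] that $\widehat{\max}^{(L)}$ is nonnegative, is monotone, and dominates HT. These properties were established there for $r=2$, and for $r\le4$ with equal probabilities.

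**Overview:** Section 2 defines the estimator, and Section 3 proves the structure theorem. Section 4, which is not needed for that proof, derives the closed form and its consequences.

## 2. SAMPLING AND THE ESTIMATOR

The data is a vector $\mathbf v\in\mathbb R_{\ge0}^r$. Fix $\mathbf p\in(0,1]^r$. The sample $S\subseteq[r]$ contains each $i$ independently with probability $p_i$, so it has distribution

$$P_{\mathbf p}(S)=\prod_{i\in S}p_i\prod_{i\notin S}(1-p_i).$$

An estimator sees the *outcome*, which consists of $S$ and the values $v_i$ for $i\in S$. A vector is *consistent* with the outcome if it agrees with these values. We take the maximum of an empty set to be $0$.

### 2.1 Determining vectors

Let $L(\mathbf v)$ be the number of entries smaller than $\max(\mathbf v)$. In the order $\prec$ of [4], the vector $\mathbf 0$ comes first, and nonzero vectors are compared by $L$. The *determining vector* of an outcome is the $\prec$-least vector consistent with it. It is given by

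$$\phi_S(\mathbf v)_i=\begin{cases}v_i,& i\in S,\\ \max_{j\in S}v_j,& i\notin S.\end{cases}\tag{1}$$

This is clear if no positive value is sampled. Otherwise, let $m$ be the largest sampled value, and let $k<|S|$ be the number of sampled entries below $m$. A consistent vector with maximum above $m$ has $L\ge|S|>k$. One with maximum $m$ has $L\ge k$, with equality only for (1).

Since $\mathbf v$ is consistent with its own outcomes, either $\phi_S(\mathbf v)=\mathbf v$ or $\phi_S(\mathbf v)\prec\mathbf v$.

### 2.2 Estimator $\widehat{\max}^{(L)}$

The estimator is $\widehat{\max}^{(L)}=g_{\mathbf p}(\phi_S(\mathbf v))$, where $g_{\mathbf p}$ is defined by the recursion [4, equation (6)]:

$$g_{\mathbf p}(\mathbf v)=\frac{\max(\mathbf v)-\sum_{S:\,\phi_S(\mathbf v)\prec\mathbf v}P_{\mathbf p}(S)\,g_{\mathbf p}(\phi_S(\mathbf v))}{\sum_{S:\,\phi_S(\mathbf v)=\mathbf v}P_{\mathbf p}(S)}.\tag{2}$$

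The order has only $r+1$ levels, and the denominator is at least $P_{\mathbf p}([r])=\prod_i p_i>0$. So (2) has exactly one solution, and $g_{\mathbf p}(\mathbf 0)=0$. Clearing the denominator gives the following restatement of the definition.

**Uniqueness.** *The function $g_{\mathbf p}$ is the only function $g$ that satisfies*

$$\mathsf E\big[g(\phi_S(\mathbf v))\big]=\max(\mathbf v)\qquad\text{for all }\mathbf v.\tag{3}$$

## 3. THE STRUCTURE THEOREM

For a permutation $\pi$ of $[r]$, write $\pi(\mathbf x)=(x_{\pi_1},\dots,x_{\pi_r})$. We say that $\pi$ *sorts* $\mathbf x$ if $\pi(\mathbf x)$ is nonincreasing.

**THEOREM 3.1** (Cohen and Kaplan [4, Theorem 4.1]). *There are rational functions $\alpha_{1,\mathbf p},\dots,\alpha_{r,\mathbf p}$ of $\mathbf p$, defined throughout $(0,1]^r$, with the following properties. If an outcome has determining vector $\mathbf x$ and $\pi$ is any permutation that sorts $\mathbf x$, then*

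$$\widehat{\max}^{(L)}=\sum_{i=1}^r\alpha_{i,\pi(\mathbf p)}\,x_{\pi_i}.$$

*Each prefix sum $A_{h,\mathbf p}=\sum_{i\le h}\alpha_{i,\mathbf p}$ is symmetric in $p_1,\dots,p_h$ and symmetric in $p_{h+1},\dots,p_r$.*

PROOF. Let $\mathbf e_h$ consist of $h$ ones followed by $r-h$ zeros. Define

$$A_{h,\mathbf p}=g_{\mathbf p}(\mathbf e_h),\qquad \alpha_{h,\mathbf p}=A_{h,\mathbf p}-A_{h-1,\mathbf p},$$

noting that $A_{0,\mathbf p}=0$. The recursion (2) computes $g_{\mathbf p}(\mathbf e_h)$ by finitely many arithmetic operations on the $p_i$. Its index sets do not depend on $\mathbf p$, and it divides only by polynomials that are positive on $(0,1]^r$. Hence the coefficients are rational and defined on this whole domain.

*Symmetry.* Relabeling the entries and their probabilities together preserves (1) and (3). Thus, for any $\pi$, the function $\mathbf x\mapsto g_{\pi(\mathbf p)}(\pi(\mathbf x))$ solves (3). By uniqueness,

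$$g_{\mathbf p}(\mathbf x)=g_{\pi(\mathbf p)}(\pi(\mathbf x)).\tag{4}$$

Taking $\mathbf x=\mathbf e_h$ and any $\pi$ that preserves $[h]$ gives $A_{h,\mathbf p}=A_{h,\pi(\mathbf p)}$.

*Linear form.* For $t\ge0$, let $\mathbf x^{>t}$ be the binary vector with ones where $x_i>t$. A maximum exceeds $t$ exactly when one of its arguments does, so (1) gives $\phi_S(\mathbf v)^{>t}=\phi_S(\mathbf v^{>t})$. Applying (3) to each $\mathbf v^{>t}$, we get

$$\mathsf E\int_0^\infty g_{\mathbf p}\big(\phi_S(\mathbf v)^{>t}\big)\,dt=\int_0^\infty\max(\mathbf v^{>t})\,dt=\max(\mathbf v).$$

Here the expectation is a finite sum, and the integrands are step functions of bounded support. So $\mathbf x\mapsto\int_0^\infty g_{\mathbf p}(\mathbf x^{>t})\,dt$ also solves (3). By uniqueness,

$$g_{\mathbf p}(\mathbf x)=\int_0^\infty g_{\mathbf p}(\mathbf x^{>t})\,dt.\tag{5}$$

Let $\pi$ sort $\mathbf x$, and put $x_{\pi_{r+1}}=0$. For $x_{\pi_{h+1}}\le t<x_{\pi_h}$ we have $\pi(\mathbf x^{>t})=\mathbf e_h$, so by (4) the integrand is $A_{h,\pi(\mathbf p)}$. For $t\ge x_{\pi_1}$ it is $0$. Therefore

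$$g_{\mathbf p}(\mathbf x)=\sum_{h=1}^r A_{h,\pi(\mathbf p)}\,(x_{\pi_h}-x_{\pi_{h+1}})=\sum_{i=1}^r\alpha_{i,\pi(\mathbf p)}\,x_{\pi_i}.\qquad\square$$

Ties produce empty intervals and need no separate treatment. The derivation of (5) does not use independence. It applies to any distribution of $S$ that does not depend on the data and gives $[r]$ positive probability.

## 4. THE COEFFICIENTS

By (5), it remains to understand the estimator on binary vectors, where it estimates Boolean OR. Let $\mathbf 1_T$ be the indicator vector of $T\subseteq[r]$. With the convention $0^0=1$, put

$$q_i=1-p_i,\qquad q_T=\prod_{i\in T}q_i,\qquad s_{i,n}=1+q_i+\dots+q_i^n.$$

We will use

$$p_i\,s_{i,n}+q_i\cdot q_i^n=1,\qquad q_i^n\le1\le s_{i,n}\le 1/p_i.\tag{6}$$

### 4.1 Closed form

**LEMMA 4.1.** *For nonempty $T\subseteq[r]$, the value $g_{\mathbf p}(\mathbf 1_T)$ equals*

$$a(T):=\sum_{n=0}^\infty\ \prod_{i\in T}q_i^n\prod_{i\notin T}s_{i,n}.\tag{7}$$

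PROOF. The series converges by (6), since $q_T<1$. On binary vectors, the recursion (2) involves only binary vectors, so uniqueness also holds on $\{0,1\}^r$. It suffices to check (3) for the function that is $0$ at $\mathbf 0$ and $a(T)$ at $\mathbf 1_T$. The case $\mathbf v=\mathbf 0$ is trivial.

Let $\mathbf v=\mathbf 1_T$ with $T\ne\emptyset$. If $S$ misses $T$, the estimate is $0$. Condition on $S$ meeting $T$, an event of probability $1-q_T$ that is independent of $S\setminus T$. The estimate is then $a(T\cup([r]\setminus S))$. In its $n$th term, an entry $i\notin T$ contributes the factor $s_{i,n}$ if it is sampled and $q_i^n$ otherwise. These factors are independent, and each has mean $1$ by (6). All terms are nonnegative, so we may take expectations term by term. The unconditional expectation is

$$(1-q_T)\sum_{n\ge0}q_T^n=1.\qquad\square$$

Substituting $s_{i,n}=(1-q_i^{n+1})/p_i$ in (7), expanding the product, and summing the geometric series gives the rational functions of Theorem 3.1 explicitly. For $h\in[r]$,

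$$A_{h,\mathbf p}=\frac1{p_{h+1}\cdots p_r}\sum_{B\subseteq[r]\setminus[h]}\frac{(-1)^{|B|}\,q_B}{1-q_{[h]}\,q_B}.\tag{8}$$

### 4.2 Nonnegativity, monotonicity, and dominance

A nonnegative estimator is *monotone* if revealing additional entries never lowers the estimate. One unbiased estimator *dominates* another if its variance is no larger on any data vector. The estimator $\widehat{\max}^{(HT)}$ equals $M=\max(\mathbf v)/\prod_i p_i$ when $S=[r]$, and $0$ otherwise.

**COROLLARY 4.2.** *For all $r$ and all $\mathbf p\in(0,1]^r$, the estimator $\widehat{\max}^{(L)}$ is nonnegative, is monotone, and dominates $\widehat{\max}^{(HT)}$.*

PROOF. By (1), (5), and Lemma 4.1,

$$\widehat{\max}^{(L)}=\int_0^{\max_{j\in S}v_j}a\big([r]\setminus\{i\in S: v_i\le t\}\big)\,dt.$$

The set in the integrand is nonempty for every $t$ below the upper limit. By (6) and (7), $a(T)$ is positive and can only increase when $T$ shrinks to a nonempty subset. Enlarging $S$ can only extend the interval and shrink the set. This proves nonnegativity and monotonicity.

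For any $j\in T$,

$$a(T)\le a(\{j\})\le\sum_{n\ge0}q_j^n\prod_{i\ne j}\frac1{p_i}=\frac1{\prod_i p_i}.$$

Hence the estimate lies in $[0,M]$. We finish with the comparison used in [4] for $r=2$. An estimate in $[0,M]$ with mean $\max(\mathbf v)$ has second moment at most $M\max(\mathbf v)$, which is the second moment of $\widehat{\max}^{(HT)}$. $\square$

### 4.3 Uniform probabilities

When all $p_i$ equal $p=1-q$, formula (8) becomes

$$A_h=\frac1{p^{r-h}}\sum_{j=0}^{r-h}\binom{r-h}{j}\frac{(-q)^j}{1-q^{h+j}}.$$

All coefficients can thus be computed with $O(r^2)$ arithmetic operations, which is the bound of [4, Theorem 4.2].

The recurrence in that theorem follows as well. First, $A_r=1/(1-q^r)$. For $2\le h\le r$, let $Z$ be binomial with $r-h$ trials and success probability $q$. Averaging $r-h$ factors of (7) by means of (6) gives

$$\mathsf E[A_{h+Z}]=\frac1{1-q^h},\qquad \mathsf E[A_{h-1+Z}]=\sum_{n\ge0}q^{(h-1)n}(1+q+\dots+q^n)=\frac1{(1-q^{h-1})(1-q^h)}.$$

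So $\mathsf E[A_{h+Z}]=(1-q^{h-1})\,\mathsf E[A_{h-1+Z}]$. Solving for $A_{h-1}$ gives [4, equation (20)] with $k=r-h$.

## Related work

The estimator, Theorem 3.1, and the conjecture proved in Corollary 4.2 are due to Cohen and Kaplan [4]. They also prove Pareto optimality, which we do not use. Theirs is the only earlier proof of Theorem 3.1 that we know of, and we know of no earlier proof of the conjecture.

Cohen [2] later constructed a monotone estimator that dominates HT for sampling schemes in which a single seed produces nested outcomes. The outcomes of independent sampling are not nested. In [3], Cohen applied the order-based method to distances between two independently sampled instances.

The tools used here are classical. Reducing an operation that commutes with thresholding to binary inputs is known in signal processing as threshold decomposition [5, 11]. The right side of (5) is a Choquet integral [1], also called the Lovász extension [10]. Identifying two unbiased estimators through uniqueness is the completeness argument of Lehmann and Scheffé [9], and it appears in the work of Halmos [6] on symmetric estimators. Hehir [7] uses such an argument, along with products of independent single-coordinate factors, to estimate OR under randomized response. Our contribution is to apply these tools to the recursion (2), and to find the series (7).

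## Conclusion

The estimator $\widehat{\max}^{(L)}$ is the Lovász extension of its restriction to binary data. The structure theorem follows from this identity and relabeling, and the conjectured inequalities follow from one series. Our results concern sampling probabilities that do not depend on the values. The separate conjecture in [4, Section 5.2], on weighted sampling with known seeds, is not addressed here.
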